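# Differentiating Through Sinkhorn: Sharp Iteration Complexity of Implicit and Unrolled Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropic optimal transport is widely used as a differentiable layer. One runs $t$ Sinkhorn iterations on an $n\times n$ problem and then backpropagates through them or applies the implicit function theorem. Let $R$ be the range of the cost divided by the regularization. The forward pass has marginal error $O(R/t)$, but existing guarantees for the gradient involve constants that can be exponential in $R$. This paper proves polynomial bounds for both methods and all marginals. For uniform marginals and $\log(n/\delta)\lesssim R\le n$, the worst-case number of iterations needed for a $\delta$-accurate Jacobian is $\Theta(n^2R/\delta)$ for implicit differentiation and $\tilde\Theta(n^2R/\delta)$ for backpropagation. The analysis builds on the null-space view of equality-constrained bilevel optimization of Xiao, Shen, Yin and Chen (2022).

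## 1 Introduction

Sinkhorn's algorithm is the standard solver for entropic optimal transport (Sinkhorn, 1967; Cuturi, 2013). Let $a,b\in\mathbb R^n$ be positive probability vectors, $n\ge2$. Let $X\in\mathbb R^{n\times n}$ be minus the cost matrix divided by the regularization parameter. The entropic plan is
$$P_*(X)=\arg\min_{P\ge0}\ \mathrm{KL}(P\|ab^\top)-\langle X,P\rangle\quad\text{s.t.}\quad P\mathbf 1=a,\ \ P^\top\mathbf 1=b.\tag{1}$$
Starting from $g_0=0$, the algorithm computes
$$P_t(i,j)=\frac{a_ib_je^{X_{ij}-g_t(j)}}{\sum_l b_le^{X_{il}-g_t(l)}},\qquad p_t=P_t^\top\mathbf 1,\qquad g_{t+1}=g_t+\log\frac{p_t}{b}.\tag{2}$$
If the entries of $X$ lie in an interval of length $R\ge1$, then $\|p_t-b\|_1=O(R/t)$, whatever the value of $n$.

In learning, (1) is often the lower level of a larger problem, as in generative modeling (Genevay et al., 2018), permutation learning (Mena et al., 2018) and attention (Sander et al., 2022). The quantity needed there is the Jacobian $DP_*(X)$. Pauwels and Vaiter (2023) proved that $DP_t(X)$ converges to it linearly. However, the contraction factor of (2) can be $1-e^{-\Theta(R)}$, and $R$ is large when the regularization is small. To our knowledge, no polynomial bound for backpropagation was available. This leaves the following question.

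> *Do polynomially many Sinkhorn iterations give an accurate gradient, and if so, how many are needed?*

We answer it using an idea of Xiao et al. (2022). They differentiate an equality-constrained lower level on the null space of its possibly rank-deficient constraints. They also identify the resulting inverse-Hessian product with the solution of a constrained quadratic program, which they track as a "medium level". For (1), this program is an electrical network, and differentiating (2) performs one preconditioned gradient step on its dual per iteration.

### 1.1 Contributions

- **C1)** The implicit Jacobian at a Sinkhorn iterate has error at most $9n^2$ times the marginal violation. The constant does not depend on the cost, the regularization or the marginals.
- **C2)** Backpropagation has error $\tilde O(n(n+R)R/t)$ for uniform marginals and $\tilde O(n^2R^2/t)$ for arbitrary marginals.
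- **C3)** For uniform marginals and $\log t\lesssim R\le n$, both methods have worst-case error $\Omega(\min\{1,n^2R/t\})$. This matches C1 up to a constant and C2 up to logarithms.

### 1.2 Technical challenges

- **T1)** The lower-level Hessian $\operatorname{diag}(1/P)$ can have condition number $e^{\Theta(R)}$, so spectral perturbation bounds are exponential.
- **T2)** The differentiated iteration has time-varying coefficients and no useful spectral gap. Controlling its coefficients requires an $\ell_\infty$ rate for the forward pass.
- **T3)** The derivatives of the potentials could a priori grow linearly in $t$, which would cancel a $1/t$ rate.

| | Method | Guarantee | Polynomial in $R$ |
|---|---|---|---|
| Eisenberger et al. (2022) | implicit | depends on the smallest entry of the plan | no |
| Pauwels and Vaiter (2023) | unrolled | locally uniform linear rate | no |
| **Corollary 1** | implicit | $O(n^2R/t)$ | yes |
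| **Theorem 2** | unrolled | $\tilde O(n^2R/t)$ | yes |
| **Theorem 3** | both | $\Omega(\min\{1,n^2R/t\})$ | lower bound |

*Table 1: Jacobian error after $t$ iterations, for uniform marginals and $\log t\lesssim R\le n$.*

### 1.3 Related works

**Differentiating optimization layers.** General guarantees for unrolled and implicit differentiation assume a contraction or a well-conditioned lower level (Gilbert, 1992; Grazzi et al., 2020; Xiao et al., 2022). For transport, Luise et al. (2018) derived implicit gradients, and Eisenberger et al. (2022) bounded their error at an inexact plan. Dong et al. (2026) bound the exact Jacobian in terms of the extreme entries of the plan. The closest result to ours is the convergence theorem of Pauwels and Vaiter (2023).

**Convergence of the forward pass.** Polynomial rates appear in Altschuler et al. (2017), Dvurechensky et al. (2018), Léger (2021) and Ghosal and Nutz (2022), and more recently in Peyré (2026) and He (2026). These concern the iterates rather than their derivatives. Lemma 4 below restates known estimates of this kind. Our proofs also use classical tools: electrical networks and Foster's identity (see Lyons and Peres, 2016), De Giorgi's level-set iteration, majorization, and the freezing of coefficients from parabolic equations.

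## 2 Implicit Differentiation at a Sinkhorn Iterate

### 2.1 Preliminaries

The matrix norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\odot$ is the entrywise product, and $\operatorname{osc}=\max-\min$. We write $\|v\|_p^2=\sum_jp_jv_j^2$ for a weight vector $p$. Throughout, $\operatorname{osc}X\le R$ with $R\ge1$, and $\omega$ is the smallest entry of $a$ and $b$. The symbols $\lesssim$ and $O$ hide absolute constants, and $\tilde O$ also hides logarithms of the parameters, including $1/\omega$.

We view matrices as functions on the edges of the complete bipartite graph with rows $i$ and columns $j'$. For a function $\phi$ on its $2n$ vertices, set
$$(d\phi)_{ij}=\phi(i)-\phi(j'),\qquad \operatorname{div}U=(U\mathbf 1,-U^\top\mathbf 1).$$
Then $\langle U,d\phi\rangle=\langle\operatorname{div}U,\phi\rangle$. A *scaling* of $P$ is a matrix $P\odot e^{d\phi}$.

**The error measure.** For a linear map $\mathcal J$ on matrices, let
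$$\|\mathcal J\|=\max\{\langle H,\mathcal JG\rangle:\ \|G\|_\infty,\|H\|_\infty\le1\}.$$
A Jacobian error of $\delta$ thus means that every upstream gradient $H$ with entries in $[-1,1]$ is propagated with $\ell_1$ error at most $\delta$.

### 2.2 The basic algorithm

Let the columns of $V$ be a basis of $\operatorname{Ker}(\operatorname{div})$. For a positive matrix $P$, define
$$J(P)=V\big(V^\top\operatorname{diag}(1/P)V\big)^{-1}V^\top.$$
The next lemma specializes Lemmas 2 and 4 of Xiao et al. (2022) to (1).

**Lemma 1 (Null-space Jacobian).** We have $DP_*(X)=J(P_*(X))$, and
$$J(P)G=\arg\min_{\operatorname{div}U=0}\ \tfrac12\sum U^2/P-\langle G,U\rangle=P\odot r^G.$$
Here $r^G=G-d\phi$ is the residual of $\min_\phi\sum P(G-d\phi)^2$. Moreover, $\langle H,J(P)G\rangle=\sum Pr^Gr^H$, and along any smooth curve of positive matrices,
$$\tfrac{d}{ds}\langle H,J(P)G\rangle=\sum\dot P\,r^Gr^H.\tag{3}$$

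In particular, $\|DP_*(X)\|\le1$. Implicit differentiation returns $J(P_t)$, with the linear system solved exactly. Its error is $E^{\rm im}_t(X)=\|J(P_t)-DP_*(X)\|$.

### 2.3 Theoretical analysis

**Theorem 1 (Marginals certify the Jacobian).** Let $P'$ be a scaling of a positive matrix $P$, and let $\Delta=\|\operatorname{div}(P-P')\|_1$. Then
$$\|P-P'\|_\infty\le\Delta/2,\qquad\|P-P'\|_1\le n\Delta,\qquad\|J(P)-J(P')\|\le9n^2\Delta.$$

The first two bounds are standard flow estimates, and the third is the new one. Since $P_*$ is a scaling of $P_t$, Lemma 4 in Appendix B gives the following.

**Corollary 1 (Implicit differentiation).** For all marginals and all $t\ge1$,
$$E^{\rm im}_t(X)\le9n^2\|p_t-b\|_1\le117\,n^2R/t.$$

The middle expression is observable, so it can serve as a stopping rule.

## 3 Unrolled Differentiation

### 3.1 Algorithm development

Backpropagation applies the adjoint of $DP_t(X)$, so its error is $E^{\rm un}_t(X)=\|DP_t(X)-DP_*(X)\|$.

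Fix $G$ with $\|G\|_\infty\le1$. Identify a vector $v$ with the matrix whose $(i,j)$ entry is $v_j$. Write $\bar F_i=\sum_jP_t(i,j)F_{ij}/a_i$ for row means, and set
$$\operatorname{Cov}_t(F,F')=\sum P_t(F-\bar F)(F'-\bar F'),\qquad|F|_t^2=\operatorname{Cov}_t(F,F).$$
Define $L_t$ and $q_t$ by $z^\top L_tv=\operatorname{Cov}_t(z,v)$ and $\langle q_t,v\rangle=\operatorname{Cov}_t(G,v)$. With $D_t=\operatorname{diag}(p_t)$,
$$L_t=D_t-P_t^\top\operatorname{diag}(1/a)P_t,\qquad0\preceq L_t\preceq D_t.$$
Let $z_t$ and $y_t$ be the derivatives of $g_t$ and $p_t$ in the direction $G$. Differentiating (2) gives $z_0=0$ and
$$DP_t(X)G=P_t\odot\big(G-z_t-\overline{G-z_t}\big),\qquad y_t=q_t-L_tz_t,\qquad z_{t+1}=z_t+D_t^{-1}y_t.\tag{4}$$
The last update is a preconditioned gradient step on $\frac12|G-z|_t^2$, which is the dual of the quadratic program in Lemma 1. We therefore call $z_t$ the medium-level sequence.

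### 3.2 Theoretical analysis

We first show that the medium-level problem moves slowly in every coordinate.

**Lemma 2 (Uniform rate of the forward pass).** There is an absolute constant $C_0$ such that, with $K=\lceil C_0R\log^2(2/\omega)\rceil$,
$$\|\log(p_t/b)\|_\infty\le K/t\qquad\text{for all }t\ge K.$$

The lemma remains true when $C_0$ is increased, and we take $C_0$ sufficiently large.

**Theorem 2 (Unrolled differentiation).** For all $t\ge4K^2$,
$$E^{\rm un}_t(X)\lesssim\begin{cases}n(n+K)K\log t\,/\,t&\text{if }b\text{ is uniform},\\ n^2K^2\log t\,/\,t&\text{for arbitrary marginals}.\end{cases}$$

The proof bounds $z_t$ and then shows that a bounded solution of (4) must have a small residual $y_t$. For uniform $b$, the sharper bound on $z_t$ comes from a polytope that a nearby virtual sequence never leaves.

## 4 A Matching Lower Bound

**Theorem 3 (Lower bound).** There are absolute constants $c,C>0$ with the following property. Let $a,b$ be uniform, $t\ge C$ and $C\log t\le R\le n$. Then, for both $E_t=E_t^{\rm im}$ and $E_t=E_t^{\rm un}$,
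$$\sup_{\operatorname{osc}X\le R}E_t(X)\ge c\min\{1,\ n^2R/t\}.$$

In the hard instance, a chain of about $R$ weak edges sustains a spurious flow of size about $R/t$ for $t$ iterations. The flow can use a short route or a route of length about $n$. A perturbation of $X$ of size $1/n$ moves a constant fraction of it from one route to the other.

**Corollary 2 (Iteration complexity).** Let the marginals be uniform, let $\delta$ be below a small absolute constant, and let $C'\log(n/\delta)\le R\le n$ for a large absolute constant $C'$. Consider the least $T$ such that $E_t(X)\le\delta$ for all $t\ge T$ and all $X$ with $\operatorname{osc}X\le R$. It is $\Theta(n^2R/\delta)$ for implicit differentiation and $\tilde\Theta(n^2R/\delta)$ for backpropagation.

This follows directly from Corollary 1 and Theorems 2 and 3. At $t\approx n^2R$ the marginals are accurate to $O(n^{-2})$, yet the Jacobian can still have constant error.

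## 5 Applications to Bilevel Learning with a Transport Layer

Let $F(\theta)=\ell(P_*(X(\theta)))$, with uniform marginals. Assume that $\operatorname{osc}X(\theta)\le R$ and that each entry of $X(\theta)$ is $1$-Lipschitz and $1$-smooth in the Euclidean norm. Assume also that $\|\nabla\ell\|_\infty\le1$ and that $\nabla\ell$ is $1$-Lipschitz from $\ell_1$ to $\ell_\infty$.

**Corollary 3.** The function $F$ is $(2n+2)$-smooth. Run gradient descent with stepsize $1/(2n+2)$, backpropagating through $\tilde O(n(n+R)R/\delta)$ Sinkhorn iterations at each step. For $\delta\in(0,1)$, one of the first $O(n/\delta^2)$ iterates satisfies $\|\nabla F(\theta)\|_2\le\delta$.

## 6 Conclusions

Both standard ways of differentiating Sinkhorn's algorithm need only polynomially many iterations. For uniform marginals and $\log(n/\delta)\lesssim R\le n$, the worst-case count is $n^2R/\delta$, up to logarithms for backpropagation. We have not determined the sharp power of $R$ for backpropagation with nonuniform marginals, or for either method when $R>n$. The lower bound concerns iteration (2) and does not cover other solvers.

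## References

- J. Altschuler, J. Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. NeurIPS, 2017.
- M. Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. NeurIPS, 2013.
- H. Dong, J. Li, Y. Gong, R. Li, Y. Liu. Sinkhorn linearization and the spectral proxy. arXiv:2608.13201, 2026.
- P. Dvurechensky, A. Gasnikov, A. Kroshnin. Computational optimal transport: Complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. ICML, 2018.
- M. Eisenberger, A. Toker, L. Leal-Taixé, F. Bernard, D. Cremers. A unified framework for implicit Sinkhorn differentiation. CVPR, 2022.
- A. Genevay, G. Peyré, M. Cuturi. Learning generative models with Sinkhorn divergences. AISTATS, 2018.
- P. Ghosal, M. Nutz. On the convergence rate of Sinkhorn's algorithm. arXiv preprint, 2022.
- J. C. Gilbert. Automatic differentiation and iterative processes. Optim. Methods Softw., 1992.
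- R. Grazzi, L. Franceschi, M. Pontil, S. Salzo. On the iteration complexity of hypergradient computation. ICML, 2020.
- K. He. Dimension-free Sinkhorn for optimal transport: Bypassing extremal costs. arXiv:2604.03787, 2026.
- F. Léger. A gradient descent perspective on Sinkhorn. Appl. Math. Optim., 2021.
- G. Luise, A. Rudi, M. Pontil, C. Ciliberto. Differential properties of Sinkhorn approximation for learning with Wasserstein distance. NeurIPS, 2018.
- R. Lyons, Y. Peres. *Probability on Trees and Networks.* Cambridge University Press, 2016.
- G. Mena, D. Belanger, S. Linderman, J. Snoek. Learning latent permutations with Gumbel-Sinkhorn networks. ICLR, 2018.
- E. Pauwels, S. Vaiter. The derivatives of Sinkhorn–Knopp converge. SIAM J. Optim., 2023.
- G. Peyré. Robust sublinear convergence rates for iterative Bregman projections. arXiv:2602.01372, 2026.
- M. Sander, P. Ablin, M. Blondel, G. Peyré. Sinkformers: Transformers with doubly stochastic attention. AISTATS, 2022.
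- R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. Amer. Math. Monthly, 1967.
- Q. Xiao, H. Shen, W. Yin, T. Chen. Alternating implicit projected SGD and its efficient variants for equality-constrained bilevel optimization. arXiv:2211.07096, 2022.

---

# Appendix

## A Theoretical Analysis for Implicit Differentiation

Let $\mathcal L\phi=\operatorname{div}(P\odot d\phi)$ be the graph Laplacian with conductances $P$. By Sinkhorn (1967), a positive matrix has a unique scaling with any prescribed positive row and column sums of equal total. Since $\mathcal L$ is invertible modulo constants, the implicit function theorem shows that this scaling depends smoothly on the matrix and on the sums.

### A.1 Proof of Lemma 1

Substituting $U=Vx$ shows that the quadratic program is solved by $J(P)G$. Its optimality conditions are $U/P=G-d\phi$ and $\operatorname{div}U=0$, which are the normal equations of the least-squares problem.

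The plan $P_*$ is the scaling of $ab^\top\odot e^X$ with marginals $a,b$. Its derivative in the direction $G$ therefore satisfies the same two conditions.

Residuals are orthogonal in $L^2(P)$ to every $d\phi$, which gives $\langle H,J(P)G\rangle=\sum Pr^Gr^H$. Along a curve, $\dot r^G$ and $\dot r^H$ have the form $d\phi$, and (3) follows. ∎

### A.2 Supporting lemma

**Lemma 3.** Let $P$ be positive, $\|G\|_\infty\le1$, $U=P\odot du$ and $\varrho=\operatorname{div}U$. Then:

(a) $\|U\|_\infty\le\|\varrho\|_1/2$ and $\|U\|_1\le n\|\varrho\|_1$.

(b) The least-squares potential of $G$ has oscillation at most $2n-1$, so $\|r^G\|_\infty\le2n$.

(c) $\sum|U|(r^G)^2\le9n^2\|\varrho\|_1$.

*Proof.* (a) All flow across the boundary of an upper level set of $u$ points outward. Its total is the sum of $\varrho$ over that set, which is at most $\|\varrho\|_1/2$. There are at most $2n-1$ proper upper level sets, and every edge with nonzero flow leaves one of them.

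(b) For an edge $f=(\alpha,\beta)$, the least-squares potential of the indicator of $f$ solves $\mathcal L\phi_f=P_f(e_\alpha-e_\beta)$. Normalize it as $\phi_f=\lambda_fh_f$, with $\lambda_f>0$, $h_f(\alpha)=1$ and $h_f(\beta)=0$. The function $h_f$ is harmonic elsewhere, so $0\le h_f\le1$.

The numbers $\lambda_f$ are the diagonal entries of the projection $G\mapsto d\phi$, which has rank $2n-1$. Hence
$$\phi=\sum_fG_f\lambda_fh_f,\qquad\sum_f\lambda_f=2n-1,\tag{5}$$
and (b) follows.

(c) Fix $f$ and write $h=h_f$. We claim that $\sum|U|(dh)^2\le\|\varrho\|_1$. Decompose
$$u=u_0+(u(\alpha)-u(\beta))h+u(\beta).$$
Then $u_0$ vanishes at $\alpha,\beta$ and satisfies $\mathcal Lu_0=\varrho$ elsewhere. Let $u_1$ vanish at $\alpha,\beta$ and satisfy $\mathcal Lu_1=|\varrho|$ elsewhere. The maximum principle gives $|u_0|\le u_1$.

The function $\psi=h(1-h)$ also vanishes at $\alpha,\beta$. At every other vertex $x$, harmonicity gives $\mathcal L\psi(x)=\sum_{e\ni x}P_e(dh)_e^2$. Therefore
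$$\sum P|du_0|(dh)^2\le\langle u_1,\mathcal L\psi\rangle=\langle\mathcal Lu_1,\psi\rangle\le\|\varrho\|_1/4.$$
Next, $\mathcal Lh=\mathcal C(e_\alpha-e_\beta)$ with $\mathcal C=\sum P(dh)^2$. Since $|dh|\le1$,
$$|u(\alpha)-u(\beta)|\sum P|dh|^3\le|\langle u,\mathcal Lh\rangle|=|\langle\varrho,h\rangle|\le\|\varrho\|_1/2.$$
Adding the two displays proves the claim. Minkowski's inequality in $L^2(|U|)$, with (a) and (5), now gives
$$\|r^G\|_{L^2(|U|)}\le(\sqrt n+2n-1)\|\varrho\|_1^{1/2}\le3n\|\varrho\|_1^{1/2}.\qquad∎$$

### A.3 Proof of Theorem 1

Let $P(s)$, $s\in[0,1]$, be the scalings whose marginals interpolate linearly between those of $P$ and $P'$. Then $\dot P=P(s)\odot du$ for some $u$, and $\|\operatorname{div}\dot P\|_1=\Delta$. Integrating Lemma 3(a) gives the first two bounds. Cauchy–Schwarz and Lemma 3(c) give $|\sum\dot Pr^Gr^H|\le9n^2\Delta$, and integrating (3) gives the third. ∎

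## B Error of Lower Level

Write $c_t=p_t/b$ and $w_t=\log c_t$. The map $\Phi:g_t\mapsto g_{t+1}$ is monotone and commutes with adding constants. Hence it is nonexpansive in $\ell_\infty$, and $\max w_t$ is nonincreasing. Every vector in its range has oscillation at most $R$. The results of this section hold for any $g_0$ with $\operatorname{osc}g_0\le R$.

For $\lambda\ge1$ and $x=(u,g)$, define
$$\mathcal D_\lambda(x)=\sum_{ij}a_ib_je^{X_{ij}+u_i-g_j}-\langle a,u\rangle+\lambda\langle b,g\rangle.$$
Alternating minimization of $\mathcal D_\lambda$ generates points $x_t=(u_t,\ g_t-t\log\lambda)$ whose associated matrices are $P_t$. At these points $\nabla\mathcal D_\lambda(x_t)=(0,\lambda b-p_t)$.

### B.1 Supporting lemmas

**Lemma 4 (Entropy estimates).** Let $\kappa_t=\mathrm{KL}(p_t\|b)$. Then $\mathrm{KL}(P_t\|P_{t+1})\le\kappa_t-\kappa_{t+1}$. For $t\ge1$, we have $\kappa_t\le81R^2/t^2$ and $\|p_t-b\|_1\le13R/t$.

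*Proof.* Let $P_{t+1/2}$ be $P_t$ with its columns normalized to $b$, and let its row sums be $a\odot c'_t$. Then $P_{t+1}(i,j)=P_t(i,j)/(c'_t(i)c_t(j))$. Put
$$\kappa'_t=-\langle a,\log c'_t\rangle=\mathrm{KL}(P_{t+1}\|P_{t+1/2}).$$
We have $\mathrm{KL}(P_t\|P_{t+1})=\kappa_t-\kappa'_t$, and $\kappa'_t\ge\kappa_{t+1}$ by data processing. This proves the first claim, and shows that $\kappa_t$ is nonincreasing.

The row update decreases $\mathcal D_1$ by $\kappa'_t$. Convexity gives $\mathcal D_1(x_s)-\min\mathcal D_1\le R\|p_s-b\|_1$, because $g_s$ differs from an optimal potential by a vector of oscillation at most $2R$. For $s<t$, Pinsker's inequality then yields
$$(t-s)\kappa_t\le R\|p_s-b\|_1\le R\sqrt{2\kappa_s}.$$
Let $m_t=t\sqrt{\kappa_t}/R$. Taking $s=0$ gives $m_1\le\sqrt2$. For $t\ge2$, taking $s=\lfloor t/2\rfloor$ gives $m_t^2\le6\sqrt2\,m_s$. By induction $m_t\le9$, and Pinsker's inequality gives the $\ell_1$ bound. ∎

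**Lemma 5 (Descent above a level).** Let $N_t(\lambda)=\sum_jb_j(c_t(j)-\lambda)_+$. For $1\le\lambda<\lambda'$,
$$(1-\lambda/\lambda')\sum_{s\ge t}N_s(\lambda')\le2R\,N_t(\lambda).$$

*Proof.* Write $\mathcal D=\mathcal D_\lambda$. This function is convex, and its mixed second derivatives are nonpositive. Hence it is submodular:
$$\mathcal D(x\wedge y)+\mathcal D(x\vee y)\le\mathcal D(x)+\mathcal D(y).$$
We use the Lyapunov function $\Psi(x)=\mathcal D(x)-\inf_{y\ge x}\mathcal D(y)\ge0$.

*Size of $\Psi$.* Shift the potentials of $P_*$ by the least constant that makes them dominate $x_t$, and call the result $x^\circ$. The column part of $x^\circ-x_t$ has oscillation at most $2R$. The row part lies between the extremes of the column part, since both matrices have row sums $a$. Thus $0\le x^\circ-x_t\le2R$.

Since $\nabla\mathcal D(x^\circ)\ge0$, we have $\mathcal D(y\vee x^\circ)\ge\mathcal D(x^\circ)$, and so $\mathcal D(y\wedge x^\circ)\le\mathcal D(y)$. The infimum may therefore be restricted to $x_t\le y\le x^\circ$. Convexity gives $\Psi(x_t)\le2RN_t(\lambda)$.

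*Descent of $\Psi$.* Each block update is a sequence of exact minimizations $x\to x'$ in single coordinates. If the coordinate increases, then $\Psi(x')\le\Psi(x)-(\mathcal D(x)-\mathcal D(x'))$. If it decreases, then for any $y\ge x'$ the point $y\wedge x$ lies on the segment $[x',x]$. Hence
$$\mathcal D(x')-\mathcal D(y)\le\mathcal D(y\wedge x)-\mathcal D(y)\le\mathcal D(x)-\mathcal D(y\vee x)\le\Psi(x),$$
so $\Psi(x')\le\Psi(x)$.

Column coordinate $j$ increases exactly when $c=c_s(j)>\lambda$. It then lowers $\mathcal D$ by $b_j(c-\lambda-\lambda\log(c/\lambda))$. By the tangent line at $c=\lambda'$, this is at least $b_j(1-\lambda/\lambda')(c-\lambda')_+$. Summing over $j$ and $s$ finishes the proof. ∎

### B.2 Proof of Lemma 2

Let $k=\lceil\log_2(1/\omega)\rceil$, let $\tau\ge8Rk$ be an integer, and set $\lambda_i=(1-4R/\tau)^{-i}$. By Lemma 5, for every $t$ some $s\in[t,t+\tau)$ has $N_s(\lambda_{i+1})\le N_t(\lambda_i)/2$.

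Start from $N_\tau(1)\le7R/\tau$ and apply this $k$ times. Some $s\le(k+1)\tau$ then has $N_s(\lambda_k)\le7\omega R/\tau$. Thus $\max c_s\le\lambda_k+7R/\tau$, which gives $\max w_s\lesssim kR/\tau$. Taking $\tau=\lfloor t/(k+1)\rfloor$ yields $\max w_t\lesssim k^2R/t$ for $t\gtrsim k^2R$.

The same argument for the transposed iteration bounds $\max\log c'_t$. Each $c_{t+1}(j)$ is an average of the numbers $1/c'_t(i)$, so $\min w_{t+1}\ge-\max\log c'_t$. ∎

## C Theoretical Analysis for Unrolled Differentiation

Put $\sigma_t=\|y_t\|_{1/p_t}$ and $t_0=K^2$. For $t\ge K$, the vectors $p_t$ and $b$ agree up to a factor $e$. We use two elementary bounds:
$$\|y_t\|_1\le\sigma_t\le|G-z_t|_t\le1+|z_t|_t,\qquad\|z_t\|_\infty\le2t.\tag{6}$$
The first follows from $\langle y_t,v\rangle=\operatorname{Cov}_t(G-z_t,v)$ and $L_t\preceq D_t$. The second holds because $I-D_t^{-1}L_t$ is stochastic and $|q_t|\le2p_t$.

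### C.1 Supporting lemmas

**Lemma 6 (Rough growth).** For $t\ge K$,
$$\|z_t\|_b^2+\sum_{s=K}^t\sigma_s^2\lesssim t+K^2\log t.$$

*Proof.* We have $2\langle z_t,y_t\rangle=|G|_t^2-|z_t|_t^2-|G-z_t|_t^2$. Expanding the square in (4) and using (6),
$$\|z_{t+1}\|_{p_t}^2\le\|z_t\|_{p_t}^2+1-|z_t|_t^2.\tag{7}$$
Next we change the weights. Let $\chi_t^2=\sum(P_{t+1}-P_t)^2/P_t$. The two matrices have equal row sums, so
$$\langle p_{t+1}-p_t,z_{t+1}^2\rangle=\sum(P_{t+1}-P_t)\big(z_{t+1}^2-(\bar z_{t+1})^2\big)\le2\|z_{t+1}\|_\infty\,\chi_t\,|z_{t+1}|_t,$$
with row means taken under $P_t$. Also $|z_{t+1}|_t\le|z_t|_t+\sigma_t\le2|z_t|_t+1$. Young's inequality gives
$$\|z_{t+1}\|_{p_{t+1}}^2\le\|z_t\|_{p_t}^2-\tfrac12|z_t|_t^2+O(1+t^2\chi_t^2).$$

For $t\ge K$, the ratios $P_{t+1}/P_t$ lie in $[e^{-2},e^2]$, so $\chi_t^2\lesssim\mathrm{KL}(P_t\|P_{t+1})$. Lemma 4 then gives $\sum_{s\ge t}\chi_s^2\lesssim K^2/t^2$. Each dyadic block therefore contributes $O(K^2)$ to $\sum s^2\chi_s^2$. Summing the last display from $K$ and using (6) proves the lemma. ∎

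For each $T$, let $z_T^*$ minimize $|G-z|_T$, so that $q_T=L_Tz_T^*$. By Lemma 3(b), we may take $\|z_T^*\|_\infty\le2n$.

**Lemma 7 (Drift of the medium-level problem).** Let $T\ge t_0$, $\eta=K/T$ and $j=|s-T|\le1/\eta$. Then
$$\|\log(P_s/P_T)\|_\infty\le4\eta j,\qquad e^{-4\eta j}L_T\preceq L_s\preceq e^{4\eta j}L_T.$$
Moreover, $k_s=q_s-L_sz_T^*$ satisfies $|\langle k_s,v\rangle|\lesssim n\eta\sqrt j\,|v|_s$ for every $v$.

*Proof.* Lemma 2 gives $\|g_s-g_T\|_\infty\le2\eta j$, which implies the first bound. The second follows because $|v|_s^2=\min_u\sum_{il}P_s(i,l)(v_l-u_i)^2$.

Since the ratios $P_s/P_T$ are bounded above and below,
$$\sum\frac{(P_s-P_T)^2}{P_s}\lesssim\sum(P_s-P_T)\log\frac{P_s}{P_T}=\langle p_s-p_T,\ g_T-g_s\rangle\lesssim\eta^2j.$$
Let $r$ be the residual of $G$ at $P_T$. The matrix $P_T\odot r$ lies in the null space of the constraints. With row means under $P_s$, this gives
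$$\langle k_s,v\rangle=\sum P_s\,r\,(v-\bar v)=\sum(P_s-P_T)\,r\,(v-\bar v).$$
Now apply Cauchy–Schwarz and $\|r\|_\infty\le2n$. ∎

### C.2 Error of medium level

**Lemma 8 (Size of $z_t$).** For $t\ge t_0$, we have $\|z_t\|_b\lesssim nK\log t$. If $b$ is uniform, then $\|z_t\|_b\lesssim n+K\log t$.

*Proof.* Let $B=\operatorname{diag}(b)$ and $\theta_t=1/\max c_t\le1$, so that $\theta_tL_t\preceq B$. Define a virtual sequence by
$$\tilde z_{t_0}=0,\qquad\tilde z_{t+1}=\tilde z_t+\theta_tB^{-1}(q_t-L_t\tilde z_t).$$
The matrix $W_t=I-\theta_tB^{-1}L_t$ is nonexpansive in $\|\cdot\|_b$, and
$$z_{t+1}-\tilde z_{t+1}=W_t(z_t-\tilde z_t)+(1-\theta_tc_t)\odot D_t^{-1}y_t.$$
Since $0\le1-\theta_tc_t\le2K/t$,
$$\|z_t-\tilde z_t\|_b\lesssim\|z_{t_0}\|_b+\sum_{s=t_0}^{t-1}\frac Ks\sigma_s\lesssim K\log t.$$
The last step uses Lemma 6 and Cauchy–Schwarz: a dyadic block starting at $T\in[K^2,t]$ contributes $O(K\sqrt{1+K^2\log t/T})$. It remains to bound $\tilde z_t$.

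*Uniform $b$.* Write $z(S)=\sum_{j\in S}z_j$. We show by induction that $\tilde z_t$ stays in the permutohedron
$$\big\{z:\ z([n])=0,\ \ z(S)\le2|S|(n-|S|)\text{ for all }S\big\}.$$
Taking singletons and their complements then gives $\|\tilde z_t\|_\infty\le2n$.

The matrix $W=W_t$ is symmetric, positive semidefinite and doubly stochastic. Since $\langle q_t,\mathbf 1\rangle=0$, the total sum is preserved. Fix $S$ with $|S|=k$, and let $\nu=\mathbf 1_S^\top(I-W)\mathbf 1_S$. The mean absolute deviation of an indicator is twice its variance, so
$$\theta_tn\,q_t(S)\le2\theta_tn|\mathbf 1_S|_t^2=2\nu.$$

Let $v=W\mathbf 1_S\in[0,1]^n$ and $N(x)=|\{j:v_j>x\}|$. Then $\int_0^1N=k$. The induction hypothesis gives
$$\langle v,\tilde z_t\rangle=\int_0^1\tilde z_t(\{v>x\})\,dx\le2\int_0^1N(n-N)=2k(n-k)-2\int_0^1(N-k)^2.$$
Let $S'$ index the $k$ largest entries of $v$. Since $N-k$ is an integer,
$$\int_0^1(N-k)^2\ge\int_0^1|N-k|=2\Big(k-\int_0^1\min\{N,k\}\Big)=2\big(k-\mathbf 1_{S'}^\top W\mathbf 1_S\big).$$
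Positive semidefiniteness gives $2\,\mathbf 1_{S'}^\top W\mathbf 1_S\le k+(k-\nu)$, so the right side is at least $\nu$. Therefore
$$\tilde z_{t+1}(S)=\langle v,\tilde z_t\rangle+\theta_tn\,q_t(S)\le2k(n-k).$$

*Arbitrary $b$.* Consider a window $T\le s\le T+\tau$ with $\tau=\lfloor T/K\rfloor$, and put $\zeta_s=\tilde z_s-z_T^*$. By Lemma 7, $k_s=L_sv_s$ for some $v_s$ with $|v_s|_s\lesssim n\eta\sqrt\tau$. Thus $\zeta_{s+1}=\zeta_s+\theta_sB^{-1}L_s(v_s-\zeta_s)$.

The computation behind (7), with $\theta_sL_sB^{-1}L_s\preceq L_s$, gives $\|\zeta_{s+1}\|_b^2\le\|\zeta_s\|_b^2+|v_s|_s^2$. The total increase over the window is $O(n^2)$. Hence $\|\tilde z_s\|_b\le\|\tilde z_T\|_b+O(n)$ throughout the window. Finally, $O(K\log t)$ windows cover $[t_0,t]$. ∎

**Lemma 9 (Small residual).** Let $t\ge4t_0$ and $Z=n+\max_{t_0\le s\le t}\|z_s\|_b$. Then
$$\sigma_t\lesssim K(Z+n\log t)/t.$$

*Proof.* Fix $T\in[2t_0,t]$. Let $\eta=K/T$ and $\tau=\lfloor\vartheta/\eta\rfloor$, where $\vartheta\le1/2$ is a small absolute constant chosen below. Taking $C_0$ large ensures $\tau\ge\vartheta/(2\eta)$. Put $\zeta_s=z_s-z_T^*$ and $\bar\sigma=\max_{T-\tau\le s<T}\sigma_s$.

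We freeze the coefficients at time $T$. Since $y_s=k_s-L_s\zeta_s$,
$$\zeta_{s+1}=(I-D_T^{-1}L_T)\zeta_s+D_T^{-1}e_s+(D_s^{-1}-D_T^{-1})y_s,\qquad e_s=k_s-(L_s-L_T)\zeta_s.$$
Let $M=D_T^{-1/2}L_TD_T^{-1/2}$, whose spectrum lies in $[0,1]$. Take $s=T-j$ with $1\le j\le\tau$. By Lemma 7, $D_T^{-1/2}e_s=M^{1/2}x_s$ for some $x_s$, and
$$\|x_s\|_2\lesssim n\eta\sqrt j+\eta j|\zeta_s|_s,\qquad\|D_T^{1/2}(D_s^{-1}-D_T^{-1})y_s\|_2\lesssim\eta j\,\sigma_s.$$

We have $\sigma_T=\|MD_T^{1/2}\zeta_T\|_2$. For $\alpha\in\{1,3/2\}$, the spectral norm of $M^\alpha(I-M)^{j-1}$ is $O(j^{-\alpha})$. Unrolling the recursion from time $T-\tau$ therefore gives
$$\sigma_T\lesssim\frac Z\tau+n\eta\log t+\eta\sqrt\tau\max_s|\zeta_s|_s+\eta\tau\bar\sigma.$$
To bound the third term, note that
$$|\zeta_s|_s^2=\langle k_s-y_s,\zeta_s\rangle\lesssim n\eta\sqrt\tau\,|\zeta_s|_s+\bar\sigma Z.$$
Hence
$$\eta\sqrt\tau\,|\zeta_s|_s\lesssim n\eta^2\tau+\sqrt{\eta\tau\bar\sigma\cdot\eta Z}\lesssim\eta Z+\eta\tau\bar\sigma.$$
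The constants so far do not depend on $\vartheta$, and $\eta\tau\le\vartheta$. Choosing $\vartheta$ small gives
$$\sigma_T\le\bar\sigma/4+A/T,\qquad A=O\big(K(Z+n\log t)\big).\tag{8}$$

Let $S_0=\max_{t_0\le s\le2t_0}\sigma_s$ and $f(s)=2A/s+S_0(2t_0/s)^K$. Then $\sigma_s\le f(s)$ on $[t_0,2t_0]$. For $s\ge T(1-\vartheta/K)$ we have $f(s)\le2f(T)$. Induction with (8) gives $\sigma_T\le f(T)/2+A/T\le f(T)$ for all $T\in[2t_0,t]$.

By Lemma 6, $S_0t_0$ is bounded by a polynomial in $K$. For $t\ge4t_0$, the second term of $f(t)$ is thus at most $4S_0t_02^{-K}/t=O(1/t)$. ∎

### C.3 Proof of Theorem 2

By (4) and Lemma 1, the matrix $DP_t(X)G-J(P_t)G$ has the form $P_t\odot du$. Its row sums are zero and its column sums are $y_t$. By Lemma 3(a) and (6), its $\ell_1$ norm is at most $n\sigma_t$. Hence
$$E_t^{\rm un}(X)\le E_t^{\rm im}(X)+n\sup_G\sigma_t.$$
Corollary 1 and Lemmas 8 and 9 complete the proof. ∎

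## D Proof of Theorem 3

Fix a small absolute constant $\xi$, and then a large constant $C_1$ depending on $\xi$. In Sections D.1–D.4, the constants in $O(\cdot)$ do not depend on $\xi$ or $C_1$. We first show that both errors can be $\Omega(\xi^3k^2R/t)$ whenever $k$ is an integer with
$$k\le\xi^8n,\qquad C_1\log t\le R\le k,\qquad t\ge C_1k^2R.\tag{9}$$

### D.1 The hard instance

It suffices to build a smaller instance whose marginals are multiples of $1/n$. Indeed, replace row $i$ by $na_i$ copies and column $j$ by $nb_j$ copies, copying the entries of $X$ and $G$. This gives an $n\times n$ uniform instance with the same values of $\langle G,P_t\rangle$ and $\langle G,P_*\rangle$. The values $\langle G,J(P)G\rangle=\min_\phi\sum P(G-d\phi)^2$ are also preserved, since a minimizer can be averaged over copies.

Let $m=\lfloor\xi R\rfloor$, $M=k+m+1$ and $\gamma=\xi^2m/t$. Choose a multiple $\mu$ of $1/n$ in $[\xi^8/(2k),\xi^8/k]$. For large $C_1$,
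$$m\ge1/\xi,\qquad\tfrac12\xi^3R/t\le\gamma\le R/t,\qquad e^{-R/4}\le\xi\gamma,\qquad R/t\le\xi\mu/k.\tag{10}$$

Index rows and columns by $0,\dots,M$. Let $Q_0$ have the following nonzero entries:

- $\mu$ at $(j,j)$ for $0<j<M$;
- $\mu$ at $(j,j+1)$ for $1\le j\le k$;
- multiples of $1/n$ at $(0,0)$ and $(M,M)$, each at least $1/4$, that make the total mass one.

Let $a,b$ be the marginals of $Q_0$. With $E_{ij}$ the matrix units, define
$$F_1=\sum_{j=0}^{M-1}(E_{j,j+1}-E_{jj}),\qquad F_2=E_{0,k+1}-E_{00}+\sum_{j=k+1}^{M-1}(E_{j,j+1}-E_{jj}).$$
Both have zero row sums and column sums $e_M-e_0$. Set $Q=Q_0+\gamma F_1+\gamma F_2$.

The support $\mathcal S$ of $Q$ is a spanning path, formed by the diagonal and superdiagonal, together with the edge $(0,k+1)$. It has exactly one cycle. Two positive arrays on $\mathcal S$ are therefore scalings of each other exactly when they have the same value of
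$$\Gamma(P)=\frac{P(0,1)}{P(0,k+1)}\prod_{j=1}^k\frac{P(j,j+1)}{P(j,j)}.$$

Let $X_{ij}=\log(Q_{ij}/(a_ib_j))$ on $\mathcal S$ and $X_{ij}=-R/2$ elsewhere. For $h\in[0,1]$, set
$$G=\sum_{j=1}^kE_{j,j+1},\qquad X^h=X+\frac hkG,\qquad\mathcal K^h=ab^\top\odot e^{X^h}.$$
By (9), $|X_{ij}|\le R/10$ on $\mathcal S$, so $\operatorname{osc}X^h\le R$. By (10), $\Gamma(\mathcal K^h)=e^{h+O(\xi)}$.

### D.2 The iterate at time $t$

*The potentials move little.* As $x$ ranges over $(0,2\gamma)$,
$$\Gamma\big(Q_0+xF_1+(2\gamma-x)F_2\big)=\frac x{2\gamma-x}\Big(\frac{\mu+x}{\mu-x}\Big)^k$$
takes every positive value. Choose $x$ so that it equals $\Gamma(\mathcal K^h)$. Then $x/(2\gamma-x)=e^{O(1)}$.

The resulting array is a scaling of $\mathcal K^h$ on $\mathcal S$. Summing log-ratios along the spanning path shows that its potentials can be taken to be $O(1)$. Its row sums are $a$, and its column sums are $b+2\gamma(e_M-e_0)$. Entries outside $\mathcal S$ change these sums by relative amounts $O(e^{-R/2})$. Its column potential $g^\circ$ therefore satisfies $\|\Phi(g^\circ)-g^\circ\|_\infty=O(\gamma)$.

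By nonexpansiveness, the run of (2) on $X^h$ satisfies
$$\|g_t\|_\infty\le2\|g^\circ\|_\infty+O(t\gamma)=O(\xi m).\tag{11}$$
In particular, $P_t$ has mass at most $e^{-R/2+O(\xi m)}\le\xi\gamma$ outside $\mathcal S$.

*Flow is almost conserved.* Columns $1,\dots,M-1$ have total $b$-mass at most $3\xi^8$. Using $\sum(\sqrt{p_t}-\sqrt b)^2\le\kappa_t$, Lemma 4 and (10),
$$\sum_{0<j<M}|p_t(j)-b_j|\le2\sqrt{3\xi^8\kappa_t}+\kappa_t=O(\xi\gamma).$$
Write $x_1=P_t(0,1)$ and $x_2=P_t(0,k+1)$. Subtracting the balance of column $j$ from that of row $j$ and telescoping gives
$$P_t(j,j+1)=\begin{cases}\mu+x_1+O(\xi\gamma),&1\le j\le k,\\x_1+x_2+O(\xi\gamma),&k<j<M.\end{cases}\tag{12}$$
The balances of row $0$ and column $0$, with Lemma 4, give $x_1+x_2=O(R/t)$. By (10), the entries $P_t(j,j)$ for $0<j<M$ and $P_t(j,j+1)$ for $1\le j\le k$ all equal $\mu e^{O(\xi/k)}$.

*Size and split of the flow.* The product $\prod_{k<j<M}P_t(j,j+1)/P_t(j,j)$ equals its value at $\mathcal K^h$ times $e^{g_t(k+1)-g_t(M)}$. By (11), the geometric mean of the $m$ entries $P_t(j,j+1)$ with $k<j<M$ is $2\gamma e^{O(\xi)}$. Together with (12), this gives $x_1+x_2=2\gamma(1+O(\xi))$.

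Invariance of $\Gamma$ gives $x_1/x_2=e^{h+O(\xi)}$. Consequently,
$$\langle G,P_t(X^h)\rangle=k\mu+2k\gamma\Big(\frac{e^h}{1+e^h}+O(\xi)\Big).\tag{13}$$

### D.3 The limit

Let $P^\circ$ be the scaling of $\mathcal K^h$ that equals $Q_0+\xi\gamma F_1$ on the spanning path. Its potential has oscillation at most $(m+1)\log(2/\xi)+O(1)\le R/4$. Its mass outside $\mathcal S$ is therefore at most $\xi\gamma$. Invariance of $\Gamma$ gives $P^\circ(0,k+1)=O(\xi\gamma)$. Hence its marginals are within $O(\xi\gamma)$ of $(a,b)$ in $\ell_1$.

Choose $\phi$ with $d\phi=G$ on the spanning path. Then $\operatorname{osc}\phi\le k$, so
$$\langle G,J(P^\circ)G\rangle\le\sum P^\circ(G-d\phi)^2=O(\xi k^2\gamma).$$
Theorem 1, applied in dimension $M+1=O(k)$, now gives
$$\langle G,P_*(X^h)\rangle=k\mu+O(\xi k\gamma),\qquad\langle G,DP_*(X^h)G\rangle=O(\xi k^2\gamma).\tag{14}$$

### D.4 Error of the two methods

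*Backpropagation.* Let $f(h)=\langle G,P_t(X^h)-P_*(X^h)\rangle$. By (13) and (14), $f(1)-f(0)\ge k\gamma/3$ for small $\xi$. Since $|f'(h)|\le E_t^{\rm un}(X^h)/k$, some $h$ has $E_t^{\rm un}(X^h)\ge k^2\gamma/3$.

*Implicit differentiation.* For every $\phi$, the alternating sum of $G-d\phi$ around the cycle equals $k$. At $h=0$, Cauchy–Schwarz gives
$$\langle G,J(P_t)G\rangle\ge\frac{k^2}{1/x_1+1/x_2+O(k/\mu)}\ge k^2\gamma/3.$$
With (14), this gives $E_t^{\rm im}(X)\ge k^2\gamma/4$.

### D.5 Choice of parameters

Given $n,R,t$ as in Theorem 3, set
$$R'=\min\big\{R,\ \tfrac12\xi^8n,\ \tfrac12(t/C_1)^{1/3}\big\},\qquad k=\big\lfloor\min\{\xi^8n,\ \sqrt{t/(C_1R')}\}\big\rfloor.$$
For large $C$, conditions (9) hold with $R'$ in place of $R$. Both errors are then at least a constant times $k^2R'/t\gtrsim\min\{1,n^2R'/t\}$.

If the third term attains the minimum defining $R'$, then $n\gtrsim t^{1/3}$ and $n^2R'\gtrsim t$. Otherwise $R'\gtrsim R$, because $R\le n$. In both cases the theorem follows. ∎

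## E Proof of Corollary 3

Move $X$ in a direction $E$ with $\|E\|_\infty\le1$. Then $\dot P_*=P_*\odot r^E$. By (3), Lemma 3(b) and Cauchy–Schwarz,
$$\Big|\tfrac d{ds}\langle H,DP_*G\rangle\Big|=\Big|\sum P_*r^Er^Gr^H\Big|\le2n\qquad\text{for }\|G\|_\infty,\|H\|_\infty\le1.$$
Together with $\|DP_*\|\le1$, the chain rule shows that $F$ is $(2n+2)$-smooth.

The backpropagated gradient differs from $\nabla F$ by at most
$$E_t^{\rm un}+\|P_t-P_*\|_1\le E_t^{\rm un}+13nR/t.$$
By Theorem 2, this is at most $\delta/2$ for the stated $t$. Each gradient step then decreases $F$ by at least $(\|\nabla F\|_2^2-\delta^2/4)/(4n+4)$. Since $\operatorname{osc}F\le2$, the inequality $\|\nabla F\|_2>\delta$ can hold for only $O(n/\delta^2)$ consecutive steps. ∎
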